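\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathcal B}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\VCdim}{\operatorname{VCdim}}

\title[Sharp VC bounds for expanded balls]{Sharp bounds on the VC dimension of expanded balls via the level-one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An \emph{expanded ball} colors a point black if its distance from the center is at most $1$, and white if the distance exceeds $1+\delta$. Ivanov, Jung and Nasz\'odi showed that expanded balls in $L_p$ have VC dimension of order $\delta^{-\max\{2,p\}}$, with upper and lower bounds that differ by a factor exponential in $p^2$.

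We determine this VC dimension up to an absolute constant factor: it is of order $(\delta+1/p)(2/\delta)^p$ for all $p\ge2$ and $0<\delta<2$. As $\delta\to0$, we determine it up to a factor $1+o(1)$, uniformly in $p\ge2$. For $L_1$ we obtain $(8/\pi+o(1))\delta^{-2}$.

We also address the suggestion of these authors that their theorem might extend to other spaces in terms of cotype. It does for Orlicz spaces. It fails for the Schatten classes with $p\neq2$, and for arbitrarily small renormings of Hilbert space.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Partial concept classes and expanded balls}
A \emph{partial concept} colors each point of a ground set black, grey or white. A family of partial concepts is a \emph{partial concept class} (PCC). It \emph{shatters} a finite set if it realizes every black-and-white coloring of that set. Its \emph{VC dimension}, the supremum of the sizes of shattered sets, characterizes PAC learnability \cite{AHHM}.

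Let $X$ be a real normed space, $\delta>0$ and $\rho,R\in(0,\infty]$. The PCC $\BB_{\delta,\rho,R}(X)$ of \emph{expanded balls} has ground set $\{x:\|x\|\le\rho\}$ and one concept for each center $c$ with $\|c\|\le R$. A point $x$ is black if $\|x-c\|\le1$, white if $\|x-c\|>1+\delta$, and grey otherwise. For $\delta\ge2$ no two points can be shattered, by the triangle inequality (see \cite{ALMW}). We therefore assume $0<\delta<2$ throughout.

\subsection*{Prior work on balls}
Bourneuf, Charbit and Thomass\'e \cite{BCT} obtained dimension-free bounds for Euclidean and Hamming balls. Ivanov, Jung and Nasz\'odi \cite{IJN} treated all $L_p$ spaces. Their main theorem is
\begin{equation}\label{eq:old}
\VCdim\BB_{\delta,\rho,R}(L_p(\mu))\le
\begin{cases}
100(R+\rho)^2\delta^{-2}+2,&1\le p\le2,\\
2\bigl(25\sqrt p\,(R+\rho)^p/\delta\bigr)^p+2,&p>2.
\end{cases}
\end{equation}
For $\rho=R=2$ and $\delta\le\delta_p$, they also proved a lower bound $c_p\delta^{-\max\{2,p\}}$. For $p>2$ the two bounds differ by a factor larger than $4^{p^2}$. They suggested that \eqref{eq:old} should extend to more general Banach spaces, possibly in terms of cotype.

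More recently, Alon, Hanneke, Moran and Waknine \cite{AHMW} proved a bound $O(\delta^{-2})$ for Hamming balls that depends only on the relative margin. They applied it to nets with margin, and extended the net bound to $\ell_p$ with $p\le2$. We know of no earlier improvement of \eqref{eq:old} for $p>2$.

\subsection*{Our results}
Write $v_p(\delta)=\VCdim\BB_{\delta,\rho,R}(L_p(\mu))$, where $L_p(\mu)$ is infinite-dimensional and $\rho,R\in[2,\infty]$. Our estimates are uniform in these choices. \emph{The upper bounds hold for every measure $\mu$ and all $\rho,R\in(0,\infty]$.} Put
\[
\lambda=1+\delta,\qquad \tau=\frac{\lambda^p-1}{\lambda^p+1},
\]
and, for $p>1$ and $p'=p/(p-1)$,
\[
S=S_p(\delta)=\frac{2^p}{(1-\lambda^{-p})(\lambda^{p'}-1)^{p-1}}.
\]

\begin{thm}[Sharp bounds for $p\ge2$]\label{thm:main}
There is an absolute constant $C$ such that, for all $2\le p<\infty$ and $0<\delta<2$,
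\begin{equation}\label{eq:main1}
S_p(\delta)\le v_p(\delta)\le C\,S_p(\delta).
\end{equation}
Thus $v_p(\delta)$ is within an absolute constant factor of $(\delta+1/p)(2/\delta)^p$. Moreover,
\begin{equation}\label{eq:main2}
\lim_{\delta\to0}\ \sup_{p\ge2}\ \frac{v_p(\delta)}{S_p(\delta)}=1.
\end{equation}
In particular, for fixed $p\ge2$ and $\delta\to0$,
\[
v_p(\delta)=(1+o(1))\,\frac{(p-1)^{p-1}}{p^p}\Bigl(\frac2\delta\Bigr)^p.
\]
\end{thm}

\begin{thm}[The range $1\le p\le2$]\label{thm:small}
For $1\le p\le2$ we have $v_p(\delta)<\tau^{-2}+2$ for every $\delta$, and $v_p(\delta)\ge(2/\pi-o(1))\tau^{-2}$ as $\delta\to0$. Each estimate is asymptotically sharp at one endpoint:
\[
v_1(\delta)=\Bigl(\frac8\pi+o(1)\Bigr)\delta^{-2},
\qquad v_2(\delta)\ge\tau^{-2}-1.
\]
\end{thm}

For $1<p<2$ we do not determine the leading constant; a factor of $\pi/2$ remains.

Recall that $X$ has \emph{cotype} $q\ge2$ if, for some $C\ge1$, every finite sequence in $X$ satisfies $(\sum\|z_i\|^q)^{1/q}\le C\,\E\|\sum\pm z_i\|$ with independent uniform signs. An \emph{Orlicz function} is an even convex function $\Phi:\R\to[0,\infty)$ that vanishes only at $0$. The space $L_\Phi(\mu)$ carries the Luxemburg norm $\|z\|=\inf\{r>0:\int\Phi(z/r)\,d\mu\le1\}$.

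\begin{thm}[Cotype suffices for Orlicz spaces]\label{thm:orlicz}
Let $2\le q<\infty$, and let $\Phi$ be an Orlicz function with
\begin{equation}\label{eq:growth}
\Phi(st)\le Ks^q\Phi(t)\qquad(s\ge1,\ t\in\R).
\end{equation}
Then $\VCdim\BB_{\delta,\infty,\infty}(L_\Phi(\mu))\le C(K,q)\,\delta^{-q}$ for every $\mu$. If $L_\Phi(0,\infty)$ has cotype $q$, then \eqref{eq:growth} holds for some $K$.
\end{thm}

The Schatten class $\mathcal C_p$ has cotype $\max\{2,p\}$ \cite{TJ}, and any space isomorphic to a Hilbert space has cotype $2$. The next theorem therefore rules out a general bound in terms of cotype.

\begin{thm}[Cotype does not suffice in general]\label{thm:counter}
The class $\BB_{\delta,1,1}(X)$ has infinite VC dimension in the following cases.
\begin{enumerate}
\item $X=\mathcal C_p$, where $1\le p<\infty$ and $1+\delta<2^{|1/2-1/p|}$.
\item $X$ is a suitable space at Banach--Mazur distance at most $D$ from $\ell_2$, where $D$ is any number with $1+\delta<D\le2$.
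\end{enumerate}
\end{thm}

\subsection*{Ideas and techniques}
As in \cite{IJN}, we use balanced colorings. That paper linearizes the distance and selects one coloring of small discrepancy. We average over all balanced colorings and then pass to a single coordinate. This step is standard for Poincar\'e inequalities in $L_p$; a reduction to the line is also used for contrastive learning with margin in \cite{ACLM}.

The center becomes a real random variable, and we measure the correlation of its level sets with the color of each point. The classical level-one inequality (see \cite[Chapter~5]{OD}) bounds these correlations in $\ell_2$. To obtain the exact constant, we show that for bounded $p$ only a linear term survives, and that for large $p$ a single point makes almost the whole contribution. Margins bounded away from zero require a separate argument, based on paths of length three.

\subsection*{Structure of the paper}
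Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:line} contains the reduction to the line. The upper bounds are proved in Sections~\ref{sec:small}--\ref{sec:orlicz}. Section~\ref{sec:lower} gives all the lower bounds, including Theorem~\ref{thm:counter}.

\section{Notation and preliminaries}\label{sec:prelim}

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless stated otherwise. Logarithms are natural.

\subsection{Balanced signs}
Let $n\ge4$ be even, and let $\e$ be uniformly distributed on
\[
\Sigma_n=\Bigl\{\e\in\{-1,1\}^n:\sum_i\e_i=0\Bigr\}.
\]
The sign $-1$ stands for black and $+1$ for white. For $i\ne j$, each of the four values of $(\e_i,\e_j)$ has probability at least $\frac{n-2}{4(n-1)}\ge\frac16$. We include a proof of the following standard estimates.

\begin{lem}\label{lem:signs}
For $a\in\R^n$, a nonempty event $E$ and a function $f:\Sigma_n\to\R$,
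\begin{gather}
\E e^{\langle a,\e\rangle}\le e^{\|a\|_2^2},\label{eq:mgf}\\
\|\E[\e\mid E]\|_2^2\le4\log(1/\PP(E)),\label{eq:level}\\
\sum_i(\E\e_if)^2\le\frac n{n-1}\,\E f^2.\label{eq:bessel}
\end{gather}
\end{lem}

\begin{proof}
Generate $\e$ by choosing a uniform perfect matching and giving opposite random signs to each matched pair, independently. Then \eqref{eq:mgf} follows from $\cosh(a_i-a_j)\le e^{a_i^2+a_j^2}$.

For $m=\E[\e\mid E]$, Jensen's inequality and \eqref{eq:mgf} give $\PP(E)e^{\langle a,m\rangle}\le e^{\|a\|_2^2}$. Taking $a=m/2$ proves the level-one inequality \eqref{eq:level}.

Finally, $\E\e_i\e_j=-1/(n-1)$ for $i\ne j$, so $\E\langle a,\e\rangle^2\le\frac n{n-1}\|a\|_2^2$. Duality gives \eqref{eq:bessel}.
\end{proof}

\subsection{The number $S_p(\delta)$}

\begin{lem}\label{lem:S}
Let $p\ge2$. For $b,d\ge0$,
\begin{equation}\label{eq:two}
(b+2d)^p-\lambda^pb^p\le(\lambda^p-1)S\,d^p,
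\end{equation}
with equality if $b=2d/(\lambda^{p'}-1)$. Moreover,
\begin{equation}\label{eq:size}
\tau\asymp\min\{1,p\delta\},\qquad \tau S\asymp2^p\delta^{1-p}.
\end{equation}
In particular, $S\asymp(\delta+1/p)(2/\delta)^p$ and $S\gtrsim(2/\delta)^{p-1}\ge1$. If $\delta\to0$ and $p$ stays bounded, then $\tau\sim p\delta/2$ and $S\sim(p-1)^{p-1}\tau^{-p}$.
\end{lem}

\begin{proof}
Differentiation in $b$ shows that the left side of \eqref{eq:two} is maximal when $b+2d=\lambda^{p'}b$. Its value there is $2d\lambda^pb^{p-1}=(\lambda^p-1)Sd^p$.

For \eqref{eq:size}, note that $\tau=\tanh(\frac p2\log\lambda)\asymp1-\lambda^{-p}$. Also $\delta\le\lambda^{p'}-1\le p'\delta\lambda^{p'-1}$, so
\[
\delta^{p-1}\le(\lambda^{p'}-1)^{p-1}\le3e\,\delta^{p-1}.
\]
The last assertion follows from $1-\lambda^{-p}\sim p\delta$ and $\lambda^{p'}-1\sim p'\delta$.
\end{proof}

\section{Reduction to the real line}\label{sec:line}

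\begin{dfn}[Witness]
Let $\Phi$ be an Orlicz function and $0<\tau<1$. A \emph{$(\Phi,\tau)$-witness of size $n$} consists of real numbers $x_1,\dots,x_n$ and a function $c:\Sigma_n\to\R$ such that
\begin{equation}\label{eq:witness}
\sum_i\E\bigl[(\e_i-\tau)\Phi(c-x_i)\bigr]>0.
\end{equation}
\end{dfn}

The function $c$ cannot be constant, because $\E\e_i=0$.

\begin{lem}[Shattering $\Rightarrow$ witness]\label{lem:witness}
If expanded balls shatter $n$ points of $L_p(\mu)$, there is a $(|t|^p,\tau)$-witness of size $n$ with $\tau=(\lambda^p-1)/(\lambda^p+1)$. If they shatter $n$ points of $L_\Phi(\mu)$ and \eqref{eq:growth} holds, there is a $(\Phi,\delta/(2+\delta))$-witness of size $n$.
\end{lem}

\begin{proof}
In the first case let $\Phi(t)=|t|^p$ and $\Lambda=\lambda^p$. In the second let $\Lambda=\lambda$. In both cases $\int\Phi(z)\,d\mu$ is finite for every vector $z$, at most $1$ if $\|z\|\le1$, and greater than $\Lambda$ if $\|z\|>\lambda$. In the second case the last claim uses $\Phi(z)\ge\lambda\Phi(z/\lambda)$.

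Put $\tau=(\Lambda-1)/(\Lambda+1)$. Choose a center $c(\e)$ realizing each balanced coloring of the shattered points $x_i$. Then
\[
\int\sum_i\E\bigl[(\e_i-\tau)\Phi(c(\e)-x_i)\bigr]\,d\mu
>\frac n2\bigl((1-\tau)\Lambda-(1+\tau)\bigr)=0.
\]
Evaluate all the functions at a point where the integrand is positive.
\end{proof}

For a witness, define
\[
u_i(t)=\E\e_i\one_{\{c>t\}},\qquad P(t)=\min\{\PP(c>t),\PP(c\le t)\},
\]
and $\hat c_i=\E\e_ic=\int u_i(t)\,dt$. The vector $u(t)=(u_i(t))_i$ vanishes when $P(t)=0$, so integrals involving it are taken over $\{P>0\}$. Applying \eqref{eq:level} to the less likely of the two events gives
\begin{equation}\label{eq:u}
\|u(t)\|_2\le2P(t)\sqrt{\log(1/P(t))}\le1.
\end{equation}
For any $x$, we have $|c-x|\ge|t-x|$ on one of these two events. Hence
\begin{equation}\label{eq:markov}
P(t)\,\Phi(t-x)\le\E\Phi(c-x).
\end{equation}
Finally, put
\begin{equation}\label{eq:g}
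g_i=\E\e_i\bigl(\Phi(c-x_i)-\Phi(c)\bigr)
=\int\bigl(\Phi'(t-x_i)-\Phi'(t)\bigr)u_i(t)\,dt,
\end{equation}
where $\Phi'$ is the right derivative. The second expression follows from the fundamental theorem of calculus and $\E\e_i=0$. Since $\sum_i\e_i=0$, condition \eqref{eq:witness} is equivalent to
\begin{equation}\label{eq:gain}
\tau\sum_i\E\Phi(c-x_i)<\sum_ig_i.
\end{equation}

\section{Model of proof: $L_p$ spaces with $1\le p\le2$}\label{sec:small}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:small}]
By Schoenberg's theorem \cite{Sch}, for $p\le2$ there is a map $\psi$ from $\R$ to a Hilbert space with $\|\psi(s)-\psi(t)\|^2=|s-t|^p$. This theorem is also the basis of the case $p\le2$ in \cite{IJN}. Apply $\psi$ to a $(|t|^p,\tau)$-witness and expand in an orthonormal basis. Some coordinate is then a $(t^2,\tau)$-witness.

Normalize it so that $\E c=0$ and $\E c^2=1$. Then \eqref{eq:gain} and \eqref{eq:bessel} give
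\[
\tau n<\sum_i(-2x_i\hat c_i-\tau x_i^2)\le\frac1\tau\sum_i\hat c_i^{\,2}\le\frac n{\tau(n-1)}.
\]
So every shattered set of even size $n\ge4$ has $n<\tau^{-2}+1$, and $v_p(\delta)<\tau^{-2}+2$.

Now let $p=1$. As $\tau\sim\delta/2$, it suffices to prove $\limsup\tau\sqrt n\le\sqrt{2/\pi}$ for any sequence of witnesses with $n\to\infty$. Since $|c-x|=\int|\one_{\{c>t\}}-\one_{\{x>t\}}|\,dt$, we may assume that $x_i\in\{0,1\}$ and $c=\one_E$. Then $|c-x_i|=c+x_i-2cx_i$.

Put $s=\PP(E)$ and $\theta=\frac1n\sum x_i$. Both lie in $(0,1)$ by \eqref{eq:witness}. With
\[
Z=-\frac{\sum_i(x_i-\theta)\e_i}{\sqrt{n\theta(1-\theta)}},
\]
condition \eqref{eq:witness} and the AM--GM inequality give
\[
\tau\sqrt n<\frac{2\sqrt{\theta(1-\theta)}}{\theta(1-s)+s(1-\theta)}\,\E Z\one_E
\le\frac{\E Z\one_E}{\sqrt{s(1-s)}}.
\]
Note that $\E Z\one_E\le\|u(1/2)\|_2$. Pass to a subsequence with $s\to s_*$ and $\theta\to\theta_*$. If $s_*\in\{0,1\}$, the last expression tends to zero by \eqref{eq:u}. If $0<s_*<1$ and $\theta_*\in\{0,1\}$, the middle expression tends to zero.

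In the remaining case, the central limit theorem for the hypergeometric distribution shows that $Z$ converges in law to a standard Gaussian variable $G$. Also $\E Z^2\le2$. Choose $t$ with $\PP(G>t)=s_*$. Then
\[
\E Z\one_E\le ts+\E(Z-t)_+\longrightarrow\E G\one_{\{G>t\}}=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.
\]
Comparing the Gaussian measures of the square $[-|t|,|t|]^2$ and its circumscribed disc gives $(1-2s_*)^2\le1-e^{-t^2}$. Thus $\sqrt{s_*(1-s_*)}\ge\frac12e^{-t^2/2}$, and the claim follows.
\end{proof}

\section{$L_p$ spaces with $p\ge2$}\label{sec:large}

In this section a witness means a $(|t|^p,\tau)$-witness with $p\ge2$ and $\tau=(\lambda^p-1)/(\lambda^p+1)$. Put
\[
N(x)=(\E|c-x|^p)^{1/p},\qquad N_i=N(x_i),\qquad\phi(t)=|t|^{p-2}t.
\]
Translate and rescale the witness so that $N$ attains its minimum at $0$ and $N(0)=1$. Then
\begin{equation}\label{eq:normal}
\E\phi(c)=0,\qquad\bigl|N(x)-|x|\bigr|\le1,\qquad N(x)\ge\max\{1,|x|/2\}.
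\end{equation}
We keep this normalization until Section~\ref{sec:margins}.

\subsection{The basic estimate}

\begin{lem}\label{lem:basic}
There are $w_1,\dots,w_n\ge0$ such that
\[
|g_i|\le pN_i^{p-1}w_i,\qquad\|w\|_2\le24p^{3/2}.
\]
Consequently, $n\le(24p^{5/2}/\tau)^p$.
\end{lem}

\begin{proof}
Put $H(t)=P(t)^{2/p-1}\ge1$. By \eqref{eq:markov}, both $|t|$ and $|t-x|$ are at most $N(x)P(t)^{-1/p}$. The mean value theorem and $|x|\le2N(x)$ give
\begin{equation}\label{eq:phi}
|\phi(t-x)-\phi(t)|\le2pN(x)^{p-1}H(t).
\end{equation}
The number $s=P(t)^{1/p}$ is at most $\min\{1,1/|t|\}$. By \eqref{eq:u},
\begin{equation}\label{eq:dom}
H(t)\|u(t)\|_2\le2s^2\sqrt{p\log(1/s)}\le2\sqrt p\,\min\{1,|t|^{-3/2}\}.
\end{equation}
Set $w_i=2p\int H|u_i|$. The bound on $g_i$ follows from \eqref{eq:g} and \eqref{eq:phi}. The bound on $w$ follows from \eqref{eq:dom} and Minkowski's inequality.

For any vector $z$ with nonnegative entries, H\"older's inequality, $\|z\|_p\le\|z\|_2$ and $N_i\ge1$ give
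\begin{equation}\label{eq:holder}
\sum_iN_i^{p-1}z_i\le\|z\|_2\,n^{-1/p}\sum_iN_i^p.
\end{equation}
Taking $z=w$ and using \eqref{eq:gain}, we get $\tau<p\|w\|_2n^{-1/p}$.
\end{proof}

\subsection{Small margin and bounded exponent}

\begin{prp}\label{prp:bounded}
Along any sequence of witnesses with $\delta\to0$, $p\to p_*<\infty$ and $n\ge S$, we have $n\le(1+o(1))S$.
\end{prp}

\begin{proof}
Let $Y=0$ if $p_*=2$, and $Y=\log(1/\delta)$ otherwise. Define
\[
\Delta(t,x)=\phi(t-x)-\phi(t)+\phi(x),\qquad
r(t)=\sup_{|x|\ge Y}\frac{|\Delta(t,x)|}{N(x)^{p-1}}.
\]
We claim that
\begin{enumerate}
\item[(a)] $r(t)\to0$ for every fixed $t$;
\item[(b)] $N(x)^p\ge(1-o(1))(1+|x|^p)$ uniformly for $|x|\ge Y$.
\end{enumerate}
If $p_*>2$, both claims follow from $Y\to\infty$, \eqref{eq:normal} and
\[
|\Delta(t,x)|\le|t|^{p-1}+p|t|(|t|+|x|)^{p-2}.
\]
Suppose $p_*=2$. The functions $\Delta$ and $Q(t,x)=|t-x|^p-|t|^p+p\phi(t)x-|x|^p$ are positively homogeneous in $(t,x)$, continuous in $(p,t,x)$, and identically zero at $p=2$. By compactness, uniformly in $t$ and $x$,
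\[
|\Delta(t,x)|\le o(1)(|t|+|x|)^{p-1},\qquad|Q(t,x)|\le o(1)(|t|^p+|x|^p).
\]
The first estimate and \eqref{eq:normal} give (a). The second gives (b) on setting $t=c$ and using $\E\phi(c)=0$.

Put $z_i=\int r|u_i|$. By \eqref{eq:phi} and \eqref{eq:normal}, $r\le(2p+2^{p-1})H$. So (a), \eqref{eq:u}, \eqref{eq:dom} and dominated convergence give
\[
\|z\|_2\le\int r(t)\|u(t)\|_2\,dt\longrightarrow0.
\]
Let $L=\{i:|x_i|\ge Y\}$. For $i\in L$, \eqref{eq:g} yields
\[
g_i\le p|x_i|^{p-1}|\hat c_i|+pN_i^{p-1}z_i.
\]
Since $n\ge S$, we have $n^{-1/p}=O(\tau)$. By \eqref{eq:holder}, the last terms therefore sum to $o(\tau)\sum_iN_i^p$.

Indices outside $L$ occur only if $p_*>2$. In that case $\tau\sqrt n$ grows at least as fast as a positive power of $1/\delta$, and Lemma~\ref{lem:basic} gives
\[
\sum_{i\notin L}g_i\le p(1+Y)^{p-1}\sqrt n\,\|w\|_2=o(\tau n).
\]
Insert these estimates into \eqref{eq:gain}. Use (b) on $L$ and $N_i\ge1$ outside $L$. For some $\tilde\tau=(1-o(1))\tau$ we obtain
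\[
\tilde\tau n\le\sum_{i\in L}\bigl(p|x_i|^{p-1}|\hat c_i|-\tilde\tau|x_i|^p\bigr)
\le\Bigl(\frac{p-1}{\tilde\tau}\Bigr)^{p-1}\sum_i|\hat c_i|^p,
\]
where the second inequality maximizes each summand over $|x_i|$. By \eqref{eq:bessel} and $\E c^2\le1$, the last sum is at most $(n/(n-1))^{p/2}=1+o(1)$. Hence $n\le(1+o(1))(p-1)^{p-1}\tau^{-p}$, and Lemma~\ref{lem:S} completes the proof.
\end{proof}

\subsection{Small margin and large exponent}
Let $\PP_i^\pm$, $\E_i^\pm$ and $\|\cdot\|_{i,\pm}$ denote probability, expectation and the $L_p$ norm conditioned on $\e_i=\pm1$. Since $\|c\|_{i,+}^p+\|c\|_{i,-}^p=2$, each of these two norms is at most $1+1/p$, and their sum is at most $2$. Therefore
\[
d_i:=\tfrac12\bigl(\|c-x_i\|_{i,+}-\|c-x_i\|_{i,-}\bigr)_+\le1.
\]
By \eqref{eq:two},
\begin{equation}\label{eq:single}
g_i-\tau N_i^p
=\frac{\|c-x_i\|_{i,+}^p-\lambda^p\|c-x_i\|_{i,-}^p}{\lambda^p+1}-\E\e_i|c|^p
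\le\tau S\,d_i^p+1.
\end{equation}
Put $s_i=p(1-d_i)$, so that $d_i^p\le e^{-s_i}$.

\begin{lem}[One dominant index]\label{lem:dominant}
Fix an integer $m\ge1$, and let
\[
D=\{i:|x_i|\ge100m,\ s_i\le8\log p\}.
\]
If $p$ is large enough in terms of $m$, then
\[
\sum_{i\in D}d_i^p\le1+\sum_{k\ge m}(k+14)e^{-k}.
\]
\end{lem}

\begin{proof}
Put $Y=100m$. For $i\in D$, let $E_i=\{c>0\}$ if $x_i<0$, and $E_i=\{c<0\}$ if $x_i>0$. We first prove
\begin{equation}\label{eq:events}
\PP_i^-(E_i)\le\frac{4s_i+4}p,\qquad
\PP_i^+(E_i)\ge\exp\Bigl(-\frac{4s_i+6}Y\Bigr).
\end{equation}
By symmetry, assume $x_i=-y$ with $y\ge Y$. We have $\|c+y\|_{i,+}-\|c+y\|_{i,-}=2-2s_i/p$, while
\[
\|c+y\|_{i,+}\le y+1+\tfrac1p,\qquad
\|c+y\|_{i,-}\ge y+\E_i^-c\ge y-1-\tfrac1p.
\]
It follows that
\begin{gather}
-\E_i^-c\ge1-\frac{2s_i+1}p,\label{eq:minus}\\
\|c+Y\|_{i,+}-Y\ge\|c+y\|_{i,+}-y\ge1-\frac{2s_i+1}p.\label{eq:plus}
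\end{gather}
H\"older's inequality gives $-\E_i^-c\le(1+1/p)\PP_i^-(c\le0)^{1/p'}$. With \eqref{eq:minus}, this yields $\PP_i^-(c\le0)\ge(1-(2s_i+2)/p)^{p'}$. Since $p'\le2$, the first part of \eqref{eq:events} follows.

Outside $E_i$ we have $|c+Y|\le\max\{Y,|c|\}$. So the complement of $E_i$ contributes at most $Y^p+2$ to $\|c+Y\|_{i,+}^p$. This is an exponentially small fraction, because $Y+\frac12\le\|c+Y\|_{i,+}\le Y+2$ by \eqref{eq:plus}. Hence, for large $p$,
\[
\|c+Y\|_{i,+}-\tfrac1p\le\|(c+Y)\one_{E_i}\|_{i,+}\le1+\tfrac1p+Y\,\PP_i^+(E_i)^{1/p}.
\]
By \eqref{eq:plus}, $\PP_i^+(E_i)^{1/p}\ge1-(2s_i+3)/(pY)$. This proves the second part of \eqref{eq:events}.

As $s_i\le8\log p$ and $Y\ge100$, we have $\PP_i^-(E_i)\lesssim(\log p)/p$ and $\PP_i^+(E_i)\gtrsim p^{-1/3}$. Thus $\E[\e_i\mid E_i]\ge1/\sqrt2$ for large $p$. There are at most two distinct events $E_i$, and $\PP(E_i)\ge\frac12\PP_i^+(E_i)$. Applying \eqref{eq:level} to each of them gives, for every $s\ge0$,
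\begin{equation}\label{eq:count}
\#\{i\in D:s_i\le s\}\le16\Bigl(\log2+\frac{4s+6}{100}\Bigr)\le s+13.
\end{equation}

Finally, at most one $i\in D$ has $s_i\le m$. Indeed, such an index satisfies $\PP_i^+(E_i)\ge0.9$ and $\PP_i^-(E_i)\le0.1$. Suppose $i\ne j$ are two such indices. If $E_i=E_j$, then
\[
\PP(\e_i=1,\e_j=-1)\le\tfrac12\PP_i^+(E_i^c)+\tfrac12\PP_j^-(E_j)\le0.1.
\]
Otherwise $E_i$ and $E_j$ are disjoint, and
\[
\PP(\e_i=\e_j=1)\le\tfrac12\PP_i^+(E_i^c)+\tfrac12\PP_j^+(E_j^c)\le0.1.
\]
Both contradict the lower bound $1/6$. The exceptional index, if it exists, contributes at most $1$. By \eqref{eq:count}, the indices with $k<s_i\le k+1$ contribute at most $(k+14)e^{-k}$.
\end{proof}

\begin{prp}\label{prp:unbounded}
Along any sequence of witnesses with $\delta\to0$ and $p\to\infty$, we have $n\le(1+o(1))S$.
\end{prp}

\begin{proof}
We use $\tau\gtrsim\delta$ and $\tau S\asymp2^p\delta^{1-p}$ from \eqref{eq:size}. Let
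\[
I=\{i:p^2w_i>\tau N_i\},\qquad J=\{i\in I:N_i>1/\delta\}.
\]
Lemma~\ref{lem:basic} gives $\sum_{i\in I}N_i^2\lesssim p^7\delta^{-2}$. Hence $|I|=o(S)$ and $|J|\lesssim p^7=o(\tau S)$.

For $i\notin I$, the same lemma gives $g_i-\tau N_i^p\le-(1-1/p)\tau$. Next, by the Cauchy--Schwarz inequality,
\[
\sum_{i\in I\setminus J}g_i\le p\,\delta^{2-p}\sum_{i\in I}N_iw_i\lesssim p^6\delta^{1-p}=o(\tau S).
\]
For $i\in J$ we have $|x_i|\ge1/\delta-1\to\infty$. The indices of $J$ with $s_i>8\log p$ contribute at most $|J|p^{-8}=o(1)$ to $\sum_{i\in J}d_i^p$. For each fixed $m$, the other indices of $J$ eventually all belong to the set $D$ of Lemma~\ref{lem:dominant}. Since $m$ is arbitrary, $\sum_{i\in J}d_i^p\le1+o(1)$.

Now \eqref{eq:gain} and \eqref{eq:single} give
\[
0<\sum_i(g_i-\tau N_i^p)\le-(1-1/p)\tau(n-|I|)+(1+o(1))\tau S,
\]
which proves the proposition.
\end{proof}

\subsection{Large margins}\label{sec:margins}

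\begin{prp}\label{prp:paths}
There is an absolute constant $C_0>1$ such that every witness satisfies $\lambda^p\le C_0(1+2n^{-1/p})^p$.
\end{prp}

\begin{proof}
Consider the random variables
\[
B=\sum_{i:\,\e_i=-1}|c-x_i|^p,\qquad
W=\sum_{i:\,\e_i=1}|c-x_i|^p,\qquad
M=\max_i|c-x_i|^p.
\]
Condition \eqref{eq:witness} says that $\E W>\lambda^p\E B$. If $\E B=0$, then all the $x_i$ and all values of $c$ coincide, which is impossible. So we may rescale to have $\E B=1$.

Let $\beta_j=\E\one_{\{\e_j=-1\}}|c-x_j|^p$, so that $\sum_j\beta_j=1$. Minkowski's inequality on the event $\e_i=\e_j=-1$ gives
\[
|x_i-x_j|\le6^{1/p}(1+\beta_j^{1/p}).
\]
Fix $\e$. Fewer than $n/4$ indices have $\beta_j>4/n$, and fewer than $n/4$ black indices have $|c-x_j|^p>4B/n$. Choose a black index $j$ with neither property. With $\theta=n^{-1/p}$ and $b=B^{1/p}$, the triangle inequality through $x_j$ gives
\[
M\le24(1+\theta+\theta b)^p.
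\]
Furthermore,
\[
1+\theta+\theta b\le(1+2\theta)\max\{1,\sqrt b,\theta b\}.
\]
This is immediate for $b\le1$ and for $b\ge\theta^{-2}$. In between, it follows from the two endpoint cases, since the left side is convex in $\sqrt b$. Therefore
\begin{equation}\label{eq:max}
M\le24(1+2\theta)^p\bigl(1+\sqrt B+B/n\bigr).
\end{equation}

Relabel so that $x_1\le\dots\le x_n$. Let $Z_1=\max_{0\le k\le n}\sum_{i\le k}(2\e_i-1)$. Define $Z_2$ in the same way using final segments, and put $Z=Z_1+Z_2\in[0,2n]$. Every set $\{i:|c-x_i|^p>t\}$ is the disjoint union of an initial and a final segment. Hence
\[
W-3B=\int_0^M\sum_{i:\,|c-x_i|^p>t}(2\e_i-1)\,dt\le ZM.
\]
By \eqref{eq:mgf} and Markov's inequality,
\[
\E Z_1^2\le\sum_{k=1}^nk^2\,\PP\Bigl(\sum_{i\le k}\e_i>k/2\Bigr)\le\sum_{k\ge1}k^2e^{-k/16}.
\]
The same holds for $Z_2$, so $\E Z^2\lesssim1$. Thus
\[
\E Z(1+\sqrt B+B/n)\le2(\E Z^2)^{1/2}+2\lesssim1.
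\]
Together with \eqref{eq:max}, this gives $\lambda^p<\E W\le3+\E ZM\lesssim(1+2\theta)^p$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Suppose that $v_p(\delta)\ge(1+\eta)S$ for a fixed $\eta>0$ along a sequence with $\delta\to0$. Since $S\to\infty$, Lemma~\ref{lem:witness} eventually gives witnesses with $n\ge(1+\eta/2)S$. On a subsequence, $p$ converges in $[2,\infty]$. This contradicts Proposition~\ref{prp:bounded} or Proposition~\ref{prp:unbounded}, and proves the upper bound in \eqref{eq:main2}.

In particular, there is an absolute $\delta_0>0$ such that $v_p(\delta)\le2S$ for all $p\ge2$ and $\delta\le\delta_0$. Now let $\delta>\delta_0$, and put $A=3\delta_0^{-1}\log C_0$. By Proposition~\ref{prp:paths}, every witness satisfies
\[
2n^{-1/p}\ge\lambda C_0^{-1/p}-1\ge\delta-\frac{3\log C_0}p\ge\delta\Bigl(1-\frac Ap\Bigr).
\]
If $p\ge2A$, then $n\le e^{2A}(2/\delta)^p\lesssim S$. If $p<2A$, then Lemma~\ref{lem:basic} bounds $n$ by an absolute constant. Since $S\gtrsim1$, the restriction to even $n\ge4$ costs only a constant factor, and the upper bound in \eqref{eq:main1} follows.
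\end{proof}

\section{Orlicz spaces}\label{sec:orlicz}

The proof follows Lemma~\ref{lem:basic}. Since $\Phi'$ may jump, we replace the pointwise estimate \eqref{eq:phi} by an integrated one.

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
In this proof, implicit constants may depend on $K$ and $q$. Put $q'=q/(q-1)$. Take a $(\Phi,\tau)$-witness with $\tau=\delta/(2+\delta)$, and let $M(x)=\E\Phi(c-x)$.

Translate so that $M$ is minimal at $0$, and choose $\sigma>0$ with $\Phi(\sigma)=M(0)$. Divide the witness by $\sigma$ and replace $\Phi$ by $\Phi(\sigma\,\cdot)/\Phi(\sigma)$. This preserves \eqref{eq:growth} and gives $M(0)=\Phi(1)=1$. For $T\ge1$ and $x\in\R$, convexity and \eqref{eq:growth} now give
\[
T\le\Phi(T)\lesssim T^q,\qquad
\sup_{|t|\le2T}|\Phi'(t)|\lesssim\frac{\Phi(T)}T,\qquad
\Phi(x)\lesssim\Phi(x/2)\le M(x).
\]

Below, $y$ and $T$ range over $\{1,2,4,\dots\}$. Define
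\[
D_y(t)=\Phi'(t+y)-\Phi'(t-y),\qquad
\kappa(t)=\sup_y\frac{D_y(t)}{\Phi(y)^{1/q'}},\qquad
w_i=\int\kappa|u_i|.
\]
The least $y\ge|x_i|$ satisfies $\Phi(y)\lesssim M(x_i)$. As $\Phi'$ is monotone, \eqref{eq:g} gives
\begin{equation}\label{eq:orliczg}
|g_i|\lesssim M(x_i)^{1/q'}w_i.
\end{equation}

We claim that $\|w\|_2\lesssim1$. If $|t|\le T\le y$, then
\[
\frac{D_y(t)}{\Phi(y)^{1/q'}}\lesssim\frac{\Phi(y)^{1/q}}y\lesssim\frac{\Phi(T)^{1/q}}T.
\]
If $y<T$, then
\[
\int_{-T}^TD_y=2\bigl(\Phi(T+y)-\Phi(T-y)\bigr)\lesssim\frac{y\,\Phi(T)}T.
\]
Using $\Phi(y)\ge y$ and $\Phi(T)\ge T$, we obtain
\[
\int_{-T}^T\kappa\lesssim\Phi(T)^{1/q}+\frac{\Phi(T)}T\sum_{y<T}y^{1/q}\lesssim\Phi(T)\,T^{-1/q'}.
\]
For $T/2<|t|\le T$, \eqref{eq:markov} gives $P(t)\lesssim1/\Phi(T)$. So by \eqref{eq:u},
\[
\|u(t)\|_2\lesssim P(t)^{1-1/(4q)}\lesssim T^{1/4}/\Phi(T).
\]
On $[-1,1]$ we use $\|u(t)\|_2\le1$. Since $1/q'\ge1/2$,
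\[
\|w\|_2\le\int\kappa(t)\|u(t)\|_2\,dt\lesssim\sum_TT^{1/4-1/q'}\lesssim1,
\]
as claimed.

By \eqref{eq:gain}, \eqref{eq:orliczg} and H\"older's inequality, $\tau\sum_iM(x_i)\lesssim(\sum_iM(x_i))^{1/q'}$. Hence $n\le\sum_iM(x_i)\lesssim\delta^{-q}$, and Lemma~\ref{lem:witness} gives the VC bound.

The last assertion is standard. Suppose that $L_\Phi(0,\infty)$ has cotype $q$ with constant $C$. For $t>0$, take $m$ disjoint sets $E_i$ of measure $1/(m\Phi(t))$. Every sum $\sum\pm t\one_{E_i}$ has norm $1$, so $\|t\one_{E_1}\|\le Cm^{-1/q}$. Therefore $\Phi(tm^{1/q}/C)\le m\Phi(t)$. Taking $m=\lceil(Cs)^q\rceil$ proves \eqref{eq:growth} with $K=2C^q$.
\end{proof}

\section{Lower bound constructions}\label{sec:lower}

In this section $n$ need not be even, and $\e$ ranges over all of $\{-1,1\}^n$. Every infinite-dimensional $L_p(\mu)$ contains each $\ell_p^m$ isometrically, so finite-dimensional constructions suffice.

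\subsection{The simplex}
We use the configuration of \cite[Section~8]{IJN}, with optimal parameters.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $n=\lceil S\rceil$. If $n=1$, use a point $x$ of norm $2$ and the centers $\pm x$. Otherwise, choose $a,b>0$ with
\[
b=\frac{2a}{\lambda^{p'}-1},\qquad b^p+(n-1)a^p=1.
\]
In $\ell_p^n$, let $x_i=(a+b)e_i$ and $c_\e=-a\e$. These vectors have norm at most $2$. If $\e_i=-1$, then $\|x_i-c_\e\|_p=1$. If $\e_i=1$, the equality case of \eqref{eq:two} and $S>n-1$ give
\[
\|x_i-c_\e\|_p^p=\lambda^pb^p+\bigl((\lambda^p-1)S+n-1\bigr)a^p>\lambda^p.
\]
Thus the $n$ points are shattered.
\end{proof}

\subsection{Majority functions}
The next construction comes from the reduction of indexing to the gap Hamming problem by Jayram, Kumar and Sivakumar \cite{JKS}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:small}]
For $p=2$ we have $S=\tau^{-2}-1$, so the simplex gives $v_2(\delta)\ge\tau^{-2}-1$.

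For general $p$, let $n\ge5$ be odd, and work in $L_p$ of the uniform measure on $\{-1,1\}^n$. Put
\[
x_i(z)=az_i,\qquad c_\e(z)=-a\operatorname{sgn}\sum_j\e_jz_j,\qquad
m=\frac1n\E\Bigl|\sum_jz_j\Bigr|.
\]
Then $\|x_i-c_\e\|_p^p=(2a)^p(1+\e_im)/2$. Choose $a>0$ with $(2a)^p(1-m)=2$. Since $m\le n^{-1/2}\le1/2$, we have $a\le2$. The points are shattered if $(1+m)/(1-m)>\lambda^p$, that is, if $m>\tau$. As $m\sim\sqrt{2/(\pi n)}$, we may take $n=(2/\pi-o(1))\tau^{-2}$.
\end{proof}

\subsection{Infinite VC dimension in spaces of finite cotype}
Both examples realize the incidence pattern of elements and subsets, which is used for general metric spaces in \cite{ALMW}. The first relies on the familiar commutation relations of the Pauli matrices.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
(1) Number the factors of $(\R^2)^{\otimes(n+1)}$ by $0,\dots,n$. For $1\le i\le n$, let $U_i$ act as $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on factor $i$. For $A\subseteq\{1,\dots,n\}$, let $V_A$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on each factor in $A\cup\{0\}$. Both act as the identity on the other factors, so both are symmetric involutions.

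If $i\in A$, they anticommute, and $(U_i-V_A)^2=2I$. If $i\notin A$, they commute, and $(U_i-V_A)^2=2(I-U_iV_A)$, where $U_iV_A$ is a symmetric involution of trace zero. With respect to the normalized trace,
\[
\|U_i\|_p=\|V_A\|_p=1,\qquad
\|U_i-V_A\|_p=\begin{cases}2^{1/2},&i\in A,\\2^{1-1/p},&i\notin A.\end{cases}
\]
Both distances are at least $1$, and the ratio of the larger to the smaller is $2^{|1/2-1/p|}>1+\delta$. Scale the matrices so that the smaller distance equals $1$ in $\mathcal C_p$. This gives $n$ shattered points, with all points and centers in the unit ball.

(2) Take a Hilbert space with an orthonormal basis consisting of vectors $e_i$, for $i\in\mathbb N$, and $e_A$, for finite $A\subset\mathbb N$. Let $X$ be this space with the norm
\[
\|z\|=\max\Bigl\{\frac{\|z\|_2}{\sqrt2},\ \frac D2\sup_{(i,A):\,i\notin A}|z_i-z_A|\Bigr\}.
\]
Then $\|z\|_2\le\sqrt2\,\|z\|\le D\|z\|_2$, and every basis vector has norm at most $1$. The distance $\|e_i-e_A\|$ equals $1$ if $i\in A$, and equals $D>1+\delta$ otherwise. Hence every finite subset of $\{e_i:i\in\mathbb N\}$ is shattered.
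\end{proof}

\end{document}
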